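# A Short Proof of the Minimax Lower Bound under Random Unbiased Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyubarskaja and Rothenhäusler showed that a random unbiased perturbation (RUP) of strength $\tau$ reduces the sample size in nonparametric regression to $n_{\rm eff}=n/(1+n\tau)$. We give a short, self-contained proof of their main theorem, the minimax lower bound for the correlated noise model. As in the original, the constant does not depend on $\lim n\tau$. The idea is to hide part of a bump function in the perturbation and the rest in the sampling noise. The two hypotheses then become translates of one standard Gaussian vector, and $n_{\rm eff}$ comes out of Pythagoras' theorem. The resulting bound holds at every sample size and extends to regimes with $\tau\gg1/n$. We also include a brief derivation of the companion upper bound.

## 1 Introduction

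Many datasets carry errors that further sampling does not remove. Blood samples assayed in one batch share that batch's calibration, and the plots of a field trial share one season's rainfall. Such errors cancel over many batches or seasons, but an analyst often holds just one.

Lyubarskaja and Rothenhäusler [6] model this situation by drawing a random, mean-zero perturbation of the law of $Y\mid X$ once per dataset. They find that a perturbation of strength $\tau$ leaves an effective sample size of
$$
n_{\rm eff}=\frac{n}{1+n\tau}.
$$
Their main theorem [6, Theorem 4.1] shows that this loss is unavoidable. In their correlated noise model, with $n\tau$ and the expected number of observations per bin both bounded, the minimax pointwise risk over the Hölder class $\Sigma(\beta,L)$ is asymptotically at least $c_1n_{\rm eff}^{-2\beta/(2\beta+1)}$.

The substance of the theorem is that $c_1$ does not depend on $\lim n\tau$. Revealing the perturbation to the analyst and quoting the classical bound would lose a factor $(1+n\tau)^{2\beta/(2\beta+1)}$, which is the whole effect in question.

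**Splitting a signal between two sources of noise.** A signal can be disguised as a fluctuation of the perturbation or as a fluctuation of the sampling noise. For a signal that is constant on bins, the squared lengths of the required Gaussian translations are proportional to $1/\tau$ and $n$, respectively. Assigning a fraction $t$ of the signal to the first source and the rest to the second gives
$$
\min_t\Big\{\frac{t^2}{\tau}+n(1-t)^2\Big\}=n_{\rm eff},\qquad\text{attained at }t=\tau n_{\rm eff}. \tag{1}
$$
A smooth bump is nearly constant on small bins, so the same split works for it.

**Our contributions.**

1. **A shorter proof.** The proof in [6] computes a Kullback–Leibler divergence. It inverts a random block covariance matrix, applies Jensen's inequality to the bin counts, and bounds the empirical bin means and residuals separately. It then checks that two remainder terms vanish. We replace these steps by one explicit translation and one exact identity (Lemma 4.1). The complete proof is in Appendix B and relies on no cited result.

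2. **A wider range.** The same argument gives a finite-sample inequality with no restriction on $n\tau$. It also applies to a continuous perturbation, as asked for in [6, Section 6].

**Related work.** Random perturbations of a whole distribution were studied by Jeong and Rothenhäusler [5] for the purpose of calibrating confidence intervals. Noise shared between observations also arises in functional data [3] and in the common noise model of Comte and Neubert [4], whose upper bounds use the explicit inverse of an equicorrelation matrix.

The closest work is [6] itself, which contains the only earlier proof of the theorem that we know. We keep its model, its use of a bump function, and its distinction between variation across and within bins. We take bin averages under the population law instead of the sample, so bin counts never appear.

The remaining ideas are classical. The two-point method is Le Cam's, and its use with bumps is presented in [9, Chapter 2]. Dividing a shift between independent summands underlies Zamir's proof [10] of Stam's Fisher information inequality [8]. Identity (1) is the scalar case of the variational formulas for sums of reproducing kernels [2] and for parallel sums [1]. Our contribution is to apply this device to RUPs.

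Section 2 recalls the model. Section 3 treats the upper bound, and Section 4, which does not depend on it, presents the lower bound. The appendices contain the proofs.

## 2 Random Unbiased Perturbations

### 2.1 Definition

Let $\ell$ be the largest integer strictly below $\beta>0$. The class $\Sigma(\beta,L)$ consists of the $\ell$ times differentiable functions with $|f^{(\ell)}(x)-f^{(\ell)}(x')|\le L|x-x'|^{\beta-\ell}$. We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $|\cdot|$ for the Euclidean norm.

**Assumption 1.** Under the target law, $X\sim\mathrm{Unif}[0,1]$ and $Y=f(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has mean zero and variance $\sigma^2>0$.

**Definition 1** ([6]). An *RUP* with variance scale $\delta^2$ and correlation kernel $\rho$ is a random law $P_\xi$, $\xi\sim\Xi$, under which $X$ remains uniform and $\Delta_\xi(x)=\mathbb E_\xi[Y-f(X)\mid X=x]$ satisfies
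$$
\mathbb E_\Xi\Delta_\xi(x)=0,\qquad \mathbb E_\Xi[\Delta_\xi(x)\Delta_\xi(x')]=\sigma^2\delta^2\rho(x,x'),\qquad \rho(x,x)=1.
$$
Its *strength* is $\tau=\delta^2\int_0^1\!\int_0^1\rho$.

The data consist of $n$ independent draws from a single $P_\xi$. Below, $\mathbb E$ averages over both $\xi$ and the data, and we write $\mathbb E_f$ to indicate the regression function.

### 2.2 The correlated noise model

Divide $[0,1]$ into $B$ intervals $I_1,\dots,I_B$ of equal length, and let $b(x)$ index the one containing $x$. The *correlated noise model* of [6] is
$$
Y_i=f(X_i)+\xi_{b(X_i)}+\varepsilon_i,\qquad \xi_b\sim\mathcal N(0,\sigma^2\delta^2), \tag{2}
$$
with all $X_i$, $\xi_b$ and $\varepsilon_i$ independent. Here $\rho(x,x')=\mathbf 1\{b(x)=b(x')\}$, so $\tau=\delta^2/B$.

## 3 Upper Bounds under RUPs

Fix $x_0\in[0,1]$ and a bandwidth $h$, and let $J=[x_0-h,x_0+h]\cap[0,1]$. The local polynomial estimator of order $\ell$ has the form $\hat f_n(x_0)=\sum_iW_iY_i$, with weights determined by $X_{1:n}$. For a constant $C_*$, let $\mathcal E$ be the event that the weights have the standard properties (see [9, Section 1.6])
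$$
\sum_iW_ip(X_i)=p(x_0),\qquad \sum_i|W_i|\le C_*,\qquad |W_i|\le\frac{C_*}{nh}\mathbf 1\{X_i\in J\}, \tag{3}
$$
the first for every polynomial $p$ of degree at most $\ell$. Define the local strength $\tau_J=\frac{\delta^2}{2h}\int_J\!\int_J|\rho|$.

**Theorem 3.1** (after [6, Theorem 3.1]). *Let $f\in\Sigma(\beta,L)$, and consider an RUP with $\mathbb E[(Y-f(X))^2\mid X]\le s^2$. Then*
$$
\mathbb E\big[(\hat f_n(x_0)-f(x_0))^2\mathbf 1_{\mathcal E}\big]\le\Big(\frac{C_*L}{\ell!}\Big)^2h^{2\beta}+\frac{2C_*^2s^2}{nh}+\frac{2C_*^2\sigma^2\tau_J}{h}.
$$

The proof is in Appendix A. This formulation makes explicit the conventions of the proof in [6]. That proof treats $\mathcal E$ as almost sure and $\rho$ as nonnegative, takes $s^2=\sigma^2$, and assumes $x_0$ to be independent of $\rho$ in order to pass from $\tau_J$ to $\tau$. For $\rho\ge0$, Fubini's theorem indeed gives $\tau_J\le\tau$ on average over a uniform $x_0$.

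In model (2), $\tau_J\le\tau$ at every $x_0$, and $s^2=\sigma^2(1+\delta^2)$. For bounded $\delta$, the choice $h=n_{\rm eff}^{-1/(2\beta+1)}$ therefore makes the bound of order $n_{\rm eff}^{-2\beta/(2\beta+1)}$.

## 4 Minimax Lower Bounds under RUPs

As in [6], we now take the sampling noise to be Gaussian.

**Assumption 2.** $\varepsilon_i\sim\mathcal N(0,\sigma^2)$.

For $x_0\in[0,1]$, set
$$
M_n=\inf_{\hat f_n}\sup_{f\in\Sigma(\beta,L)}\mathbb E_f\big(\hat f_n(x_0)-f(x_0)\big)^2,\qquad h=n_{\rm eff}^{-1/(2\beta+1)}.
$$

**Theorem 4.1.** *Let $\beta,L>0$, and consider model (2) under Assumptions 1 and 2. There is a constant $c_1>0$, depending only on $\sigma^2$, $\beta$ and $L$, such that for all $n$, $B$, $\delta$ and $x_0$,*
$$
n_{\rm eff}^{\frac{2\beta}{2\beta+1}}M_n\ge\frac{c_1}{1+r},\qquad r=\frac{n\tau}{\max\{1,Bh\}^2}. \tag{4}
$$
*In particular, if $B=B_n$ and $\tau=\tau_n$ are such that $n/B_n$ and $n\tau_n$ stay bounded, then*
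$$
\liminf_{n\to\infty}\ n_{\rm eff}^{\frac{2\beta}{2\beta+1}}M_n\ge c_1. \tag{5}
$$

Statement (5) is Theorem 4.1 of [6], where the condition on $n/B_n$ is the standing assumption of Section 4.

The proof, given in Appendix B, works with the independent variables behind the data. Given the design, the response vector in (2) is $Y(f,Z)$, where $Z$ is standard Gaussian in $\mathbb R^{B+n}$ and
$$
Y_i(f,z)=f(X_i)+\sigma\delta\,z_{b(X_i)}+\sigma z_{B+i}.
$$
The next lemma trades a change of $f$ for a translation of $Z$. We write $\bar g$ for the step function that equals, on each $I_b$, the average $\bar g_b=B\int_{I_b}g$.

**Lemma 4.1** (Splitting the signal). *For every continuous $g$ there is a vector $v=v(X_{1:n})\in\mathbb R^{B+n}$ such that $Y(\pm g,z)=Y(0,z\pm v)$ for all $z$, and*
$$
\sigma^2\,\mathbb E|v|^2=n_{\rm eff}\big(\|g\|^2+n\tau\|g-\bar g\|^2\big). \tag{6}
$$

The lemma is proved in Appendix B.1 by the split (1). When $\mathbb E|v|^2\le1$, no estimator can reliably distinguish $g$ from $-g$. Taking $g$ to be a bump of width $h$ then gives the theorem.

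**Remark 4.1** (The number of bins). Some condition on $B_n$ is necessary for (5). Take $B=1$, $\beta=1$ and $\tau=\kappa/n$, and average the responses at the $k=\lceil n^{2/3}\rceil$ design points nearest to $x_0$. The $k$th smallest distance to $x_0$ is stochastically dominated by the $k$th uniform order statistic, so the risk is at most $L^2k(k+1)/n^2+\sigma^2/k+\sigma^2\kappa/n$. Hence $\limsup n_{\rm eff}^{2/3}M_n\le(L^2+\sigma^2)(1+\kappa)^{-2/3}$, which is below $c_1$ for large $\kappa$.

The condition on $n\tau_n$, however, can be removed, and far fewer than $n$ bins suffice.

**Corollary 4.1.** *Let $\gamma=\max\{\frac12,\frac1{2\beta+1}\}$. If $\tau\le1$ and $B\ge n^\gamma$, then $M_n\ge\frac{c_1}{3}\,n_{\rm eff}^{-2\beta/(2\beta+1)}$.*

Since $\gamma<1$, the example $\delta=1$, $B=\lceil n^\gamma\rceil$ has $n\tau\to\infty$.

For a continuous RUP, let $0<\lambda\le1$, let $\xi$ be Gaussian white noise on $\mathbb R$, and replace $\xi_{b(x)}$ in (2) by the rescaled Slepian process [7]
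$$
\Delta_\xi(x)=\sigma\delta\lambda^{-1/2}\,\xi\big([x-\lambda/2,\,x+\lambda/2]\big). \tag{7}
$$
This RUP has $\rho(x,x')=(1-|x-x'|/\lambda)_+$ and $\tau=\delta^2(\lambda-\lambda^2/3)$.

**Proposition 4.1.** *Under the perturbation (7), $M_n\ge c_1n_{\rm eff}^{-2\beta/(2\beta+1)}$ whenever $\lambda\le h$.*

A correlation length below the bandwidth is also what the upper bound in [6] assumes. Both extensions are proved in Appendix C.

## 5 Discussion

The effective sample size has a direct meaning in the lower bound: by (1), it is the least cost of hiding a signal in two independent sources of noise. A lower bound needs only one good way of hiding the signal. Inverting the covariance matrix amounts to finding the best way for every realized design, which is more than the theorem requires.

We do not claim that (4) is sharp when $r$ or $\delta$ is large. The argument also relies on the perturbation being additive, so the multiplicative partition model of [6] would need a different construction.

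## A Proof of the Upper Bound (Theorem 3.1)

Put $e_i=Y_i-f(X_i)$. The design is independent of $\xi$, and the $e_i$ are independent given both. Hence $\mathbb E[e_i\mid X_{1:n}]=0$ and $\mathbb E[e_ie_j\mid X_{1:n}]=\sigma^2\delta^2\rho(X_i,X_j)$ for $i\ne j$. The risk given the design is therefore
$$
\Big(\sum_iW_if(X_i)-f(x_0)\Big)^2+\sum_iW_i^2\,\mathbb E[e_i^2\mid X_i]+\sigma^2\delta^2\sum_{i\ne j}W_iW_j\,\rho(X_i,X_j).
$$
On $J$, the function $f$ is within $Lh^\beta/\ell!$ of its Taylor polynomial of degree $\ell$ at $x_0$. On $\mathcal E$, the first two properties in (3) thus bound the first term by $(C_*Lh^\beta/\ell!)^2$. By the third property, the expectation of the other two terms over $\mathcal E$ is at most
$$
\Big(\frac{C_*}{nh}\Big)^2\Big(2nh\,s^2+n^2\sigma^2\delta^2\int_J\!\int_J|\rho|\Big)=\frac{2C_*^2s^2}{nh}+\frac{2C_*^2\sigma^2\tau_J}{h}.\qquad\blacksquare
$$

## B Proof of the Lower Bound (Theorem 4.1)

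**The bump.** Fix a smooth, compactly supported function $K$ on $\mathbb R$ that equals a positive constant on $[-\frac12,\frac12]$. Scale it down so that $K\in\Sigma(\beta,L)$ on $\mathbb R$, $\int K^2\le\sigma^2$ and $\int(K')^2\le\sigma^2$. Set $c_1=K(0)^2/5$ and
$$
g(x)=\frac{h^\beta}{\sqrt{1+r}}\,K\Big(\frac{x-x_0}{h}\Big).
$$
Then $\pm g\in\Sigma(\beta,L)$. Since $h^{2\beta+1}=1/n_{\rm eff}$, both $\|g\|^2$ and $h^2\|g'\|^2$ are at most $A:=\sigma^2/\big((1+r)n_{\rm eff}\big)$.

**The translation is short.** For $x\in I_b$ we have $(g(x)-\bar g_b)^2\le\big(\int_{I_b}|g'|\big)^2\le B^{-1}\int_{I_b}(g')^2$. Integrating gives $\|g-\bar g\|\le\|g'\|/B$. Also $\|g-\bar g\|\le\|g\|$, because $g\mapsto\bar g$ is an orthogonal projection. Thus $n\tau\|g-\bar g\|^2\le rA$, and the vector $v$ of Lemma 4.1 satisfies
$$
\mathbb E|v|^2\le\sigma^{-2}n_{\rm eff}(1+r)A=1.
$$

**Two points.** Fix an estimator and condition on the design. Let $T(z)$ be its value on the responses $Y(0,z)$, let $a=g(x_0)$, and let $\varphi$ be the density of $Z$. By Lemma 4.1, the conditional risks at $g$ and $-g$ sum to
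$$
\int\Big[(T(z)-a)^2\varphi(z-v)+(T(z)+a)^2\varphi(z+v)\Big]dz\ \ge\ 2a^2\int\min\{\varphi(z-v),\varphi(z+v)\}\,dz,
$$
where we used $(T-a)^2+(T+a)^2\ge2a^2$. Cutting along the hyperplane $z\cdot v=0$ shows that the last integral equals $\mathbb P(|N|\ge|v|)$ for $N\sim\mathcal N(0,1)$. This is at least $1-\frac45|v|$, since the density of $N$ is below $\frac25$. Averaging over the design and using $\mathbb E|v|\le1$ gives
$$
\max_{f=\pm g}\ \mathbb E_f\big(\hat f_n(x_0)-f(x_0)\big)^2\ge\frac{g(x_0)^2}{5}. \tag{8}
$$
The right side is $c_1h^{2\beta}/(1+r)$, which proves (4).

Finally, if $n/B_n$ is bounded, then $B_nh\ge B_n\,n^{-1/(2\beta+1)}\to\infty$. If $n\tau_n$ is bounded too, then $r\to0$, and (5) follows. $\blacksquare$

### B.1 Proof of Lemma 4.1

Let $t=\tau n_{\rm eff}$, so that $1-t=n_{\rm eff}/n$. Assign $t\bar g$ to the perturbation and the rest of $g$ to the sampling noise:
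$$
v_b=\frac{t\,\bar g_b}{\sigma\delta}\quad(b\le B),\qquad v_{B+i}=\frac{g(X_i)-t\,\bar g(X_i)}{\sigma}\quad(i\le n).
$$
If $\delta=0$, then $t=0$, and we read both $v_b$ and $t^2/\tau$ as $0$. By construction $\sigma\delta v_{b(X_i)}+\sigma v_{B+i}=g(X_i)$, which is the first claim.

For the second, note that $\sum_b\bar g_b^2=B\|\bar g\|^2$ and that $g-\bar g$ is orthogonal to $\bar g$. Therefore
$$
\begin{aligned}
\sigma^2\,\mathbb E|v|^2&=\frac{t^2}{\tau}\|\bar g\|^2+n\|g-t\bar g\|^2\\
&=\Big(\frac{t^2}{\tau}+n(1-t)^2\Big)\|\bar g\|^2+n\|g-\bar g\|^2.
\end{aligned}
$$
The bracket equals $n_{\rm eff}^2(\tau+1/n)=n_{\rm eff}$. Substituting $n=n_{\rm eff}(1+n\tau)$ and $\|\bar g\|^2+\|g-\bar g\|^2=\|g\|^2$ gives (6). $\blacksquare$

## C Proofs of the Extensions

### C.1 Proof of Corollary 4.1

Since $\tau\le h^{2\beta+1}$, we have $r\le nh^{2\beta-1}/B^2$. Moreover $1/n\le h^{2\beta+1}\le2$. Hence $nh^{2\beta-1}$ is at most $2n$ when $\beta\ge\frac12$, and at most $n^{2/(2\beta+1)}$ when $\beta<\frac12$. In both cases $r\le2n^{2\gamma}/B^2\le2$, and (4) gives the claim. $\blacksquare$

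### C.2 Proof of Proposition 4.1

With $K$ as in Appendix B, set
$$
u(x)=h^\beta K\Big(\frac{x-x_0}{h}\Big),\qquad g(x)=\frac1\lambda\int_{x-\lambda/2}^{x+\lambda/2}u.
$$
As an average of translates of $u$, the function $g$ lies in $\Sigma(\beta,L)$ and satisfies $\|g\|^2\le\int_{\mathbb R}u^2\le\sigma^2/n_{\rm eff}$. Since $\lambda\le h$, we have $g(x_0)=h^\beta K(0)$.

Given the design, let $S_1,\dots,S_m$ be the intervals between consecutive points of $\{X_i\pm\lambda/2:i\le n\}$. The errors $Y_i-f(X_i)$ are linear in the independent standard Gaussians $Z_j=|S_j|^{-1/2}\xi(S_j)$ and $Z_{m+i}=\varepsilon_i/\sigma$. With $t=\tau n_{\rm eff}$ and the same convention at $\delta=0$, take
$$
v_j=\frac{t}{\sigma\delta\sqrt{\lambda|S_j|}}\int_{S_j}u\quad(j\le m),\qquad v_{m+i}=\frac{(1-t)\,g(X_i)}{\sigma}\quad(i\le n).
$$
Translating $Z$ by $v$ adds $t\,g(X_i)$ to $\Delta_\xi(X_i)$ and $(1-t)g(X_i)$ to $\varepsilon_i$, so it adds $g(X_i)$ to $Y_i$. By Cauchy–Schwarz and $\tau\le\delta^2\lambda$,
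$$
\sigma^2\,\mathbb E|v|^2\le\Big(\frac{t^2}{\tau}+n(1-t)^2\Big)\int_{\mathbb R}u^2\le\sigma^2.
$$
The derivation of (8) used only these two properties of $v$. Hence $M_n\ge g(x_0)^2/5=c_1h^{2\beta}$. $\blacksquare$
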